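\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NE}{\textsc{ne}\xspace}
\newcommand{\PoA}{\text{PoA}\xspace}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bR}{\bar R}

\title{A Converse to Distance-Uniformity for the Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{sum network creation game}, $n$ players buy links at price $\alpha$ and also pay the sum of their distances to the others. \`Alvarez and Messegu\'e proved that every \emph{Nash equilibrium} (\NE) is distance-uniform: seen from any node, the distances leave a common window of bounded width by only $O(\alpha/n)$ on average. Their proof uses nothing but the purchase of a single link, so one might expect that general deviations impose further restrictions on the metric of an equilibrium. We show that for $\alpha\le n/10$, and up to constants, they impose none.

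(i) Let $0<a\le 1/10$. Let $B$ be \emph{any} connected graph whose distances, seen from any node, leave a common window of half-width $t$ by at most $c_0a$ on average, where $c_0>0$ is an absolute constant. For every $n$ above a polynomial in $|B|/a$, of degree depending on $t$, we build a strict \NE with $\alpha=an$ that reproduces all the distances of $B$ up to an additive error $8t+26$. No player owns more than six non-bridge links. Hence, for every fixed ratio $\alpha/n\le1/10$, distance-uniformity characterises the metrics of equilibria up to bounded rescaling and bounded additive error.

(ii) It follows that every connected graph embeds in a \NE with additive error at most $26$. It also follows that, for all $n$ and all $2\le\alpha\le n/10$, the \emph{Price of Anarchy} is $2^{\Theta(\Lambda)}$ up to a constant factor, where $\Lambda=\min\{\sqrt{\log n},\ \log n/\log(n/\alpha)\}$.
\end{abstract}

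\section{Introduction}

Which networks can selfish agents end up with? This question goes back to the game of Fabrikant et al.\ \cite{Fab}, in which the nodes of a network pay for its links and want to be close to one another. Most of what is known consists of necessary conditions on equilibria, found while trying to bound the Price of Anarchy, together with a few special families of examples. One of the most general conditions is the distance-uniformity established in \cite{AM}. In this paper we prove that, for $\alpha\le n/10$ and up to constants, this condition is also sufficient. Every graph that satisfies it can be turned into an equilibrium while changing its distances by a bounded amount.

We begin with the definitions.

\subsection{Model and definitions}

There is a set $V$ of $n$ players and a price $\alpha>0$. We call $a=\alpha/n$ the \emph{ratio} of the game. A strategy of player $u$ is a set $s_u\subseteq V\setminus\{u\}$ of nodes to which $u$ buys links. A profile $s$ defines the undirected graph $G=G[s]$ of all the links bought, and $u$ pays
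\[
c_u(s)=\alpha|s_u|+\sum_{v\in V}d_G(u,v).
\]
The profile is a \NE if no player can lower its cost by changing its own strategy. It is a \emph{strict} \NE if every such change raises the cost, and a \emph{buying} \NE if no player can lower its cost by adding links only. We use the same words for the graph $G$. The Price of Anarchy $\PoA(n,\alpha)$ is the largest social cost $\sum_u c_u(s)$ of a \NE divided by the smallest social cost of a profile.

We write $\In(u)=\{v\mid u\in s_v\}$ and $\xi_+=\max(\xi,0)$. The symbol $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. Graphs are finite, $|B|$ is the number of nodes of $B$, and logarithms are in base $2$.

For a connected graph $B$ and an integer $t\ge0$, we measure distance-uniformity by
\[
\dev_t(B)=\min_{R\in\ZZ_{\ge0}}\ \max_{u\in V(B)}\ \frac1{|B|}\sum_{v\in V(B)}\bigl(|d_B(u,v)-R|-t\bigr)_+ .
\]
This is the average amount by which the distances from the worst node leave the window $[R-t,R+t]$.

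Given integers $p\ge1$ and $C\ge0$, a graph $G$ is a \emph{$(p,C)$-model} of $B$ if there is a map $\pi:V(G)\to V(B)$ with
\[
\Bigl|d_G(x,y)-\frac{d_B(\pi(x),\pi(y))}{p}\Bigr|\le C
\qquad\text{and}\qquad
\frac{|G|}{2|B|}\le|\pi^{-1}(u)|\le\frac{2|G|}{|B|}
\]
for all $x,y\in V(G)$ and $u\in V(B)$. A model thus reproduces both the distances of $B$ and the way in which its nodes are spread.

\subsection{Historical overview}

Demaine et al.\ \cite{DHMZ} bounded the \PoA by $2^{O(\sqrt{\log n})}$ in general and by $2^{O(1/\delta)}$ for $\alpha<n^{1-\delta}$, and conjectured that it is always constant. They proceed through the diameter: for $\alpha\ge2$, a \NE of diameter $d$ costs $O(d)$ times the optimum. A constant bound also holds for $\alpha>(1+\delta)n$, for any fixed $\delta>0$ \cite{AMhigh}.

Distance-uniform graphs were introduced by Alon et al.\ \cite{ADHL} as a tool for bounding the diameter of swap equilibria. Lavrov, Loh and Messegu\'e \cite{LLM} showed, with a generalised Tower of Hanoi puzzle, that such graphs can have very large diameter. \`Alvarez and Messegu\'e \cite{AM} brought the notion to the present game. In our notation, the proposition in Section 2 of their paper says that every buying \NE satisfies $\dev_2(G)\le4\alpha/n$. They also bounded the number of non-bridge links of a player by $O(1+n/\alpha)$ in equilibria of large diameter. In \cite{AMtrees} they gave buying equilibria of unbounded diameter. These results do not say which distance-uniform graphs survive once players may also delete and replace links.

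The first constructions of equilibria with unbounded \PoA are recent. Schlegel \cite{Sch} used the Hanoi graphs to obtain a \PoA of $2^{\Theta(\sqrt{\log n})}$ in the max-distance game. He noted that his networks are not equilibria of the sum game, and asked whether the sum game has unbounded \PoA at some fixed ratio $\alpha/n$. Alimi, Bil\`o, Gawendowicz and Lenzner \cite{ABGL} then refuted the conjecture of \cite{DHMZ}. They oriented a particular family of graphs of flags over finite fields and obtained $\PoA=\Omega(\sqrt{\log n/\log\log n})$ for infinitely many $n$. Their prices satisfy $\alpha=o(n)$, and they leave Schlegel's question open. For $\alpha=n^{1-\delta}$ with $\delta<1/2$, they place $\limsup_n\PoA$ between $\lceil1/\delta\rceil-1$ and $2^{O(1/\delta)}$.

As in \cite{ABGL}, a link in our networks is protected by destinations for which it is the only good first step. There, those destinations are supplied by the algebra of one family of graphs. Here the graph is arbitrary, so we have to create them.

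\subsection{Our contribution}

Sect.~\ref{sec:necessary} recalls the necessary condition of \cite{AM}. The new results are the following.

(i) In Sect.~\ref{sec:converse} we prove its converse, Theorem~\ref{thm:main}. If $a\le1/10$ and $\dev_t(B)\le c_0a$, then $B$ has a $(1,8t+26)$-model that is a strict \NE of ratio $a$. For fixed $t$, its size can be taken polynomial in $|B|/a$. Each player owns at most six non-bridge links, so the second structural property of \cite{AM} places no further restriction on the metric.

(ii) In Sect.~\ref{sec:consequences} we characterise the families of graphs that are modelled by equilibria, both for a fixed ratio $a\le1/10$ and for ratios tending to zero. We show that every buying \NE of ratio at most $1/10$ is modelled, with absolute constants, by a strict \NE of the same ratio. We embed every connected graph in a \NE with bounded additive error. Finally, we determine the \PoA, up to constants in and in front of the exponential, for all $2\le\alpha\le n/10$. This answers the question of \cite{Sch} and shows that both upper bounds of \cite{DHMZ} have the right form.

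\section{From equilibria to distance-uniformity}
\label{sec:necessary}

The first result is that of \cite{AM}. We include a condensed version of their proof.

\begin{proposition}[\cite{AM}]\label{prop:AM}
Every buying \NE $G$ of ratio $a$ satisfies $\dev_2(G)\le4a$.
\end{proposition}

\begin{proof}
Neither $u$ nor $v$ gains by buying the link $uv$. Adding the two inequalities gives
\begin{equation}\label{eq:pair}
\sum_z\bigl(|d_G(u,z)-d_G(v,z)|-1\bigr)_+\le2\alpha .
\end{equation}
Fix $u$ and sum over $v$. Some $z_0$ then satisfies $\sum_v(|d_G(v,z_0)-R|-1)_+\le2\alpha$, where $R=d_G(u,z_0)$. For any node $w$, add to this the inequality \eqref{eq:pair} for the pair $w,z_0$. The result is $\sum_v(|d_G(w,v)-R|-2)_+\le4\alpha$.
\end{proof}

Uniformity behaves well under powers and models. Recall that the power $B^p$ has distances $\lceil d_B/p\rceil$.

\begin{lemma}\label{lem:transfer}
(a) If $p\ge\max(t,1)$, then $\dev_2(B^p)\le\dev_t(B)/p$.

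(b) If a buying \NE of ratio $a$ is a $(p,C)$-model of $B$, then $\dev_{p(C+2)}(B)\le8pa$.
\end{lemma}

\begin{proof}
For (a), use $|\lceil d/p\rceil-\lceil R/p\rceil|\le(|d-R|-t)_+/p+2$. For (b), take $R$ from Proposition~\ref{prop:AM}. Then
\[
\bigl(|d_B(\pi(x),\pi(y))-pR|-p(C+2)\bigr)_+\le p\bigl(|d_G(x,y)-R|-2\bigr)_+ .
\]
Average over $y$ and use the lower bound on the sizes of the fibres of $\pi$.
\end{proof}

To see that our size bounds are tight we will use the ball-growing argument of \cite{DHMZ}, in a form that is uniform in $\alpha$.

\begin{lemma}\label{lem:growth}
Let $k\ge1$ be an integer. If a buying \NE of ratio $a\le1/10$ has diameter at least $6\cdot5^{k-1}+10$, then $n\ge5^{k(k-1)/2}(2a)^{-k}$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:AM}, every node has at least $0.6n$ nodes at a distance in $[R-2,R+2]$. So the diameter is at most $2R+4$, and $R\ge3\cdot5^{k-1}+3$. Let $n_r$ be the smallest size of a ball of radius $r$, and suppose that $1\le r\le5^{k-1}$.

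Given $u$, choose a maximal set of nodes at distance $3r+1$ from $u$ and at distance more than $2r$ from each other. Every node at distance at least $3r+1$ from $u$ gets at least $r$ units closer when $u$ buys a link to a suitable chosen node. One link can do this for at most $\alpha/r$ nodes, so at least $r/(2a)$ nodes were chosen. Their balls of radius $r$ are disjoint and lie within distance $5r$ of $u$. Hence $n_{5r}\ge n_r\,r/(2a)$. Apply this for $r=1,5,\dots,5^{k-1}$.
\end{proof}

\section{From distance-uniformity to equilibria}
\label{sec:converse}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$, and for each integer $t\ge0$ a constant $C_t$, with the following property. Let $0<a\le1/10$, let $B$ be a connected graph with $\dev_t(B)\le c_0a$, and let $n\ge(|B|/a)^{C_t}$. Then the game with $n$ players and price $\alpha=an$ has a strict \NE $G$, and there is a map $\pi:V(G)\to V(B)$, such that:

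(a) $d_B(\pi(x),\pi(y))\le d_G(x,y)\le d_B(\pi(x),\pi(y))+8t+26$ for all nodes $x,y$;

(b) every fibre of $\pi$ has between $n/(2|B|)$ and $2n/|B|$ nodes;

(c) every player owns at most six non-bridge links.
\end{theorem}

The network has four kinds of nodes. Almost all nodes are \emph{leaves}, each attached to a \emph{centre} that pays for the link. So the distance cost of a player is essentially a weighted average of its distances to the centres. \emph{Ports} have large degree and buy nothing, except that some of them, the \emph{gates}, buy one link to a centre. \emph{Relays} have degree eight and buy all the remaining links.

The proof has three steps.

(1) We define random integer \emph{labels} on relays and ports, to be read as the advantage that a node has in reaching a random centre. The labels make every link to a relay or port worth almost its price. They also single out the six links of each relay among all other choices (Subsect.~\ref{sub:labels}).

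(2) We arrange the relays in closed \emph{rails} that follow walks in $B$, one rail for each port and each centre. The lengths are chosen so that the true distances agree with the labels, up to a small average error (Subsects.~\ref{sub:network} and \ref{sub:distances}). This is where we need $B$ to be distance-uniform.

(3) We rule out every deviation (Subsect.~\ref{sub:deviations}).

\subsection{Relays, ports and labels}
\label{sub:labels}

Let $\mathbb F_2^{10}$ have a basis $e_{\chi\chi'}$ indexed by the unordered pairs of distinct elements of $\ZZ_5$. Let $T$ be the digraph on $\ZZ_5\times\mathbb F_2^{10}$ with arcs
\[
(\chi,v)\to(\chi+1,v+e_{\chi,\chi+1})\qquad\text{and}\qquad(\chi,v)\to(\chi+2,v+e_{\chi,\chi+2}).
\]
Arcs of the first kind are called \emph{forward}. The nodes of $T$ are called \emph{shapes}, and $\chi$ is the \emph{colour} of $(\chi,v)$. A shape has two in-neighbours and two out-neighbours, and these carry the four other colours. Two distinct shapes have at most one common neighbour, since a $4$-cycle would make four distinct basis vectors add up to zero.

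Every relay has a shape $\sigma$, which is also its \emph{type}. Every port has a shape $\sigma$ and a \emph{class} $j\in\{0,1,2,3\}$, and its type is $(\sigma,j)$. A relay $x$ of shape $\sigma$ buys six links: to one port $h_j(x)$ of type $(\sigma,j)$ for each $j$, and to one relay of each out-neighbour shape of $\sigma$. It receives exactly two links, from one relay of each in-neighbour shape. Let $\mathcal N(\sigma)$ be the set of the eight types of its neighbours. Let $x^-$ and $x^+$ be its neighbours along the incoming and the outgoing forward arc.

Each port carries four \emph{tags} $r,i,f,f'$, where $i$ lies in a cyclic group. We will arrange that the following conditions hold.

\begin{itemize}
\item[(T1)] A port is determined by its type and its tags.
\item[(T2)] A relay $x$ is determined by its shape and the tags $r,i$ of $h_0(x)$ and $h_1(x)$.
\item[(T3)] Every relay $x$ satisfies the twelve \emph{identities}
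\begin{align}
(r,i)(h_j(y))&=(r,i+2)(h_j(x^-))&&\text{for both relays $y\in s_x$ and $j=0,1$,}\label{id1}\\
(r,i,f)(h_j(x))&=(r,i+1,f')(h_j(x^-))&&\text{for $j=0,1,2,3$,}\label{id2}\\
f'(h_j(x))&=f(h_j(x^+))&&\text{for $j=0,1,2,3$.}\label{id3}
\end{align}
\item[(T4)] There is a map $\xi$ from the possible values of the two sides of these identities to $\{0,1\}^m$ such that the images of distinct values differ in at least $m/4$ coordinates.
\end{itemize}

For a given shape of $x$, each identity has the form $\varphi(h)=\varphi'(h')$, where $h$ and $h'$ are ports of two fixed types with different shapes.

A \emph{draw} consists of a random \emph{scenario} $\omega$ from a finite set $\Omega$ and an independent uniform coordinate $\nu\in\{1,\dots,m\}$. It gives each relay and port $y$ a label $\gamma(y)$. Some of the scenarios are \emph{tests}, of which there are two kinds. There is one \emph{identity test} for each shape and each of its twelve identities. There is one \emph{type test} for each pair $(\sigma,U)$, where $U\ne\mathcal N(\sigma)$ is a set of at most eight types containing both in-neighbours of $\sigma$. Let $J$ be the number of tests, an absolute constant, and put
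\[
\eta=\frac{a}{100J},\qquad\delta=\frac{\eta}{100},\qquad g=a-\delta .
\]
The scenarios are as follows. In all but the first kind, a relay has label $0$ if one of its four ports has label $1$, and label $-1$ otherwise.

\medskip\noindent\emph{Deep scenarios.} There is one for each colour $\chi$ and class $j\in\{1,2,3\}$, with probability $g/3$. Ports of colour $\chi$ and class $j$ have label $2$. Relays of colour $\chi$ have label $1$. All other labels are $0$.

\medskip\noindent\emph{Type tests.} The test $(\sigma,U)$ has probability $\eta$. Ports with type in $U$ have label $-1$ and the other ports have label $0$, with one exception. Suppose that $U$ contains all four port types of some shape $\sigma'$. There is at most one such shape, because $U$ has at most six port types. Some neighbour $\sigma''$ of $\sigma'$ is not in $U$. Otherwise $U=\mathcal N(\sigma')$, so $\sigma'$ is adjacent to both in-neighbours of $\sigma$, which gives $\sigma'=\sigma$ and $U=\mathcal N(\sigma)$. Fix such a $\sigma''$ and a port type $(\sigma'',j)\notin U$, and give the ports of this type label $1$.

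\medskip\noindent\emph{Identity tests.} The test for the shape $\sigma$ and the identity $\varphi(h)=\varphi'(h')$ consists of two scenarios $\kappa=0,1$, each with probability $\eta/2$. A port $h$ of the first type is \emph{active} if $\xi_\nu(\varphi(h))=\kappa$. A port $h'$ of the second type is active if $\xi_\nu(\varphi'(h'))\ne\kappa$. No other port is active. Every port $h$ has label
\[
\gamma(h)=[h\text{ is active}]-[h\text{ has shape }\sigma].
\]

\noindent\emph{Balancing scenarios.} Let $\zeta_\tau\le a/100$ be the probability that the draw is a test in which a given port of type $\tau$ has label $1$. It depends only on $\tau$, since $\kappa$ is uniform. Put $g_0=g$ and $g_1=g_2=g_3=g/3$. For each class $j$, with total probability $g_j$, we choose a random set of shapes that contains each $\sigma$ independently with probability $1-\zeta_{(\sigma,j)}/g_j$. The ports of class $j$ with a chosen shape have label $1$. All other ports have label $0$.

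\medskip\noindent\emph{Flat scenarios.} There is one for each $j\in\{1,2\}$. Ports of class $j$ have label $0$ and all other ports have label $-1$. These two scenarios share equally the remaining probability $1-7g-a/100$. As $a\le1/10$, each has probability at least $0.149$.

\medskip
The size of $\Omega$ is an absolute constant, and the distribution of $\omega$ depends only on $a$.

\begin{proposition}\label{prop:labels}
Assume (T1)--(T4), and let $x$ be a relay with set of neighbours $N(x)$.

(a) In every draw, the label of $x$ differs by at most $1$ from the label of each neighbour, and
\[
\gamma(x)+1=\max_{y\in N(x)}\gamma(y)=\sum_{y\in N(x)}\gamma(y)_+ .
\]
Moreover, either a port of $x$ has label $\gamma(x)+1$, or a port of a neighbouring relay has label $\gamma(x)+2$.

(b) $\E\,\gamma(y)_+=g$ for every relay and every port $y$.

(c) Let $S\ne s_x$ be a set of at most six relays and ports. With probability at least $\eta/8$, every node of $S\cup\In(x)$ has label $-1$.
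\end{proposition}

\begin{proof}
(a) In a deep scenario of colour $\chi$, a relay of colour $\chi$ has one neighbour of label $2$ and seven of label $0$. Any other relay has one neighbour of label $1$, namely a relay of colour $\chi$, and seven of label $0$. The claims follow.

In every other scenario, port labels lie in $\{-1,0,1\}$, relay labels lie in $\{-1,0\}$, and each relay has at most one port of label $1$. So it is enough to show that $x$ has a neighbour of nonnegative label. In balancing and flat scenarios, one of its ports is such a neighbour. The same holds in a type test, unless $x$ has shape $\sigma'$, and then its neighbour of shape $\sigma''$ has label $0$.

In an identity test for $\sigma$, only relays of shape $\sigma$ have ports of negative label. For such a relay, (T3) shows that exactly one of the two ports in the identity is active. If that port belongs to $x$, it has label $0$. Otherwise it has label $1$, and the neighbour of $x$ to which it belongs has label $0$.

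(b) A relay has positive label in exactly three deep scenarios, and the label there is $1$. A port of class $j$ has label $1$ with probability exactly $g_j$. If $j\ne0$, it also has label $2$ with probability $g/3$.

(c) Let $\sigma$ be the shape of $x$, and let $U$ be the set of types in $S\cup\In(x)$. If $U\ne\mathcal N(\sigma)$, use the type test $(\sigma,U)$.

Otherwise $S$ has exactly one node of each of the six types in $s_x$. Read the twelve identities with these nodes in place of those of $s_x$, keeping $x^-$. Suppose that they all hold. Then \eqref{id1} and (T2) show that the two relays of $S$ are those of $s_x$. Next, \eqref{id2}, \eqref{id3} and (T1) show the same for the four ports. Since $S\ne s_x$, some identity must fail.

By (T4), with probability at least $\frac14\cdot\frac\eta2$ the draw is the test of that identity and both ports involved are inactive. In this event, no port in $S$ is active, and no relay in $S\cup\In(x)$ has an active port. So all eight labels are $-1$.
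\end{proof}

\subsection{The network}
\label{sub:network}

\paragraph{Parameters.} Put $N=|B|$. Let $R$ attain the minimum in $\dev_t(B)$; we may assume that $R\le N$. Put
\[
W=2t+1,\qquad K=2W+8,\qquad\bR=R+W+6,\qquad L=2(N+K),\qquad\rho=c_1a,\qquad\epsilon=c_0a .
\]
Here $c_1$ is a sufficiently small absolute constant, and $c_0\le c_1$ is sufficiently small in terms of $c_1$. The constants implied by $O(\cdot)$ in this section are absolute and do not depend on $c_0$ or $c_1$. Let $m=\lceil(N/a)^{C'}\rceil$, where $C'$ is sufficiently large in terms of $t,c_0,c_1$. In particular, $K^2/m\le\epsilon$.

\paragraph{Destinations.} A \emph{destination} is an element $z=(b_z,\omega,\nu)$ of $Z=V(B)\times\Omega\times\{1,\dots,m\}$. Let $\mu$ be the distribution under which $b_z$ is uniform and $(\omega,\nu)$ is an independent draw. Then $\mu(z)\le1/m$. We write $\gamma(y,z)$ for the label of $y$ in the draw of $z$, and we call $z$ flat if its scenario is flat.

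We need a symmetric irreflexive relation $\sim$ on $Z$ such that, for all $z'\ne z''$,
\begin{equation}\label{eq:rel}
\mu\{z\mid z\sim z'\}\le2\rho,\qquad\mu\{z\text{ flat}\mid z\sim z'',\ z\not\sim z'\}\ge\rho/5 .
\end{equation}
It will let a gate tell its own centre from the others. To find it, relate each pair independently with probability $\rho$. Leave out $z=z',z''$ in the second quantity. Both quantities are then sums of independent terms, with means at most $\rho$ and at least $\rho/4$, respectively. Since $\sum_z\mu(z)^2\le1/m$, Hoeffding's inequality bounds each failure probability by $\exp(-m\rho^2/200)$. For large $C'$, a union bound gives \eqref{eq:rel}.

\paragraph{Positions.} For $u\in V(B)$, put $\beta_u(z)=d_B(u,b_z)+K$. A \emph{position} is a pair $(u,\Phi)$, with $u\in V(B)$ and $\Phi:Z\to\ZZ$, such that the \emph{deficits} $\beta_u(z)-\Phi(z)$ are nonnegative and
\begin{equation}\label{eq:deficit}
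\text{for each $l=0,\dots,K$, at most $l$ destinations have deficit greater than $K-l$.}
\end{equation}
In particular $\Phi(z)\ge d_B(u,b_z)$, and at most $K$ deficits are nonzero. The number $q$ of positions is therefore at most $N(K|Z|+1)^K$. We number the positions by the elements of $\ZZ_q$.

A position $(u,\Phi)$ is \emph{plain} if $\Phi\ge3$ everywhere. It is a \emph{gate position for $z$} if $u=b_z$, $\Phi(z)=1$ and
\begin{equation}\label{eq:gatepos}
\Phi(z')\ge\min\{\beta_u(z'),\ \bR-1+[z'\sim z]\}\qquad\text{for all }z'\ne z .
\end{equation}
The right-hand side is at least $3$, so a gate position determines $z$.

\paragraph{Ports and centres.} Put $M=4|T|Lq^4|Z|$. Consider all tuples $(\sigma,j,r,i,f,f')$ consisting of a port type and tags $r\in\ZZ_M$, $i\in\ZZ_L$ and $f,f'\in\ZZ_q^2$. The position of such a tuple is the one numbered $f_2+f'_1$. The \emph{ports} are the tuples with a plain position, together with the tuples of class $0$ with a gate position. The latter are the \emph{gates}.

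Condition (T1) holds by definition. The two sides of the identities take at most $M^2$ values, and $\log M=O(K\log(KNm))$. A random map $\xi$ violates (T4) with probability at most $M^4e^{-m/8}$, which is less than $1$ for large $C'$. Fix a map that satisfies (T4). The labels of all ports are now defined.

For each $z$ there is a \emph{centre} $w_z$. Its position is $(b_z,\Phi)$, where $\Phi(z)=0$ and $\Phi=\beta_{b_z}$ elsewhere. Every gate for $z$ buys a link to $w_z$.

Centres have label $\gamma=0$ and leaves have label $\gamma=-1$. We also use \emph{corrected labels}. For the centre $w_z$ and for each gate $h$ for $z$, put
\[
\gamma^*(w_z,z')=-[z'\sim z],\qquad\gamma^*(h,z')=\min\{\gamma(h,z'),\ 1-[z'\sim z]\}.
\]
For all other nodes $\gamma^*=\gamma$. Ports of class $0$ never have label $2$, so the correction matters only when $z'\sim z$. For a node $x$ with position $(u,\Phi)$, define the \emph{potential}
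\[
F_z(x)=\min\{\Phi(z),\ \bR-\gamma^*(x,z)\}.
\]
It will be a lower bound on $d_G(x,w_z)$. If $h$ is a gate for $z$ and $z'\ne z$, then \eqref{eq:gatepos} gives
\begin{equation}\label{eq:gateF}
\min\{\beta_{b_z}(z'),\ \bR-1+[z'\sim z]\}\ \le\ F_{z'}(h)\ \le\ \min\{\beta_{b_z}(z'),\ \bR+1\}.
\end{equation}

\paragraph{Routes.} Let $h$ be a port with position $(u,\Phi)$, and let $z\in Z$. The pair $(h,z)$ is \emph{fast} if all of the following hold:
\begin{itemize}
\item $d_B(u,b_z)\le R+W$;
\item $F_z(h)\ge\bR-2$;
\item $h$ is not a gate whose centre $w$ has $F_z(w)<F_z(h)$.
\end{itemize}
Otherwise the pair is \emph{slow}. Its \emph{length} is $\ell=F_z(h)$ if it is fast, and $\ell=\beta_u(z)+1$ if it is slow. In both cases
\begin{equation}\label{eq:length}
F_z(h)\le\ell\qquad\text{and}\qquad d_B(u,b_z)+4\le\ell\le d_B(u,b_z)+K+1 .
\end{equation}
Choose nodes $u_1=u,u_2,\dots,u_{\ell-1}=b_z$ of $B$ such that consecutive ones are equal or adjacent. For $1\le k\le\ell-1$, let $P_k=(u_k,\Phi_k)$, where
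\[
\Phi_k(z')=\min\{\Phi(z')+k,\ \beta_{u_k}(z')\}\quad(z'\ne z),\qquad
\Phi_k(z)=\min\{\Phi(z)+k,\ \beta_{u_k}(z),\ \ell-k\}.
\]

\begin{lemma}\label{lem:route}
(a) Every $P_k$ is a position, and $\Phi_k\ge2$ everywhere for $k\le\ell-2$.

(b) $P_{\ell-1}$ is a gate position for $z$.

(c) $|\Phi_{k+1}-\Phi_k|\le1$ everywhere. Also $|\Phi_1-\Phi|\le1$ everywhere, except possibly at $z$ when $(h,z)$ is fast.
\end{lemma}

\begin{proof}
(a) We have $d_B(u,u_k)\le k-1$. So a destination $z'\ne z$ with deficit $e$ in $(u,\Phi)$ has deficit at most $(e-1)_+$ in $P_k$. Each of the three terms defining $\Phi_k(z)$ is at least $d_B(u_k,b_z)$, so the deficit of $z$ is at most $K$. Hence no deficit exceeds $K$, and for $1\le l\le K$ at most $1+(l-1)$ deficits exceed $K-l$. This is \eqref{eq:deficit}. The bound $\Phi_k\ge2$ follows from $\Phi\ge1$.

(b) Clearly $\Phi_{\ell-1}(z)=1$. For $z'\ne z$ we need
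\[
\Phi(z')+\ell-1\ge\min\{\beta_{b_z}(z'),\ \bR-1+[z'\sim z]\}.
\]
If the pair is slow, the left side is at least $d_B(u,b_{z'})+d_B(u,b_z)+K\ge\beta_{b_z}(z')$. If it is fast and $\Phi(z')\ge3$, the left side is at least $\bR$. In the remaining case the pair is fast and $h$ is a gate for $z'$, so the left side equals $F_z(h)$. Then the claim is \eqref{eq:gateF} with $z$ and $z'$ exchanged, because $\beta_{b_{z'}}(z)=\beta_{b_z}(z')$ and $\sim$ is symmetric.

(c) Each term in the minima changes by at most $1$ from $k$ to $k+1$. Also $\min\{\Phi+1,\beta_u\}$ lies between $\Phi$ and $\Phi+1$. For a slow pair, the extra term $\ell-1$ equals $\beta_u(z)$ and has no effect.
\end{proof}

\paragraph{Rails.} Each pair $(h,z)$ has its own \emph{rail}. This is a set of relays indexed by $V(T)\times\ZZ_L$. The relay $(\sigma,i)$ has shape $\sigma$ and lies in \emph{layer} $i$. It buys a link to $(\sigma',i+1)$ for each arc $\sigma\to\sigma'$ of $T$.

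Starting from layer $i(h)$, the relays of successive layers receive the positions
\[
P_1,P_2,\dots,P_{\ell-2},P_{\ell-3},\dots,P_1,
\]
and those of all remaining layers receive $P_1$. There are enough layers by \eqref{eq:length}. Let $x_1$ be the relay in layer $i(h)$ with the shape of $h$, and let $x_{k+1}=x_k^+$. We call $x_1$ the \emph{first relay} of the rail. We require the following of the ports of the rail.
\begin{itemize}
\item The port of $x_1$ in the class of $h$ is $h$ itself.
\item The port $h_0(x_{\ell-2})$ has position $P_{\ell-1}$, so it is a gate for $z$. Note that $x_{\ell-2}\ne x_1$.
\item Every other port of a relay with position $(u',\Phi')$ has the plain position $(u',\max\{\Phi',3\})$.
\end{itemize}
Thus $h,x_1,\dots,x_{\ell-2},h_0(x_{\ell-2}),w_z$ is a path of length $\ell$. To specify these ports we must give their tags.

The tag $i$ is the layer of the relay.

For the tag $r$, call $(\sigma,j,i,f,f',z)$ the \emph{template} of the pair $(h,z)$, where $h=(\sigma,j,r,i,f,f')$. Number the $M$ possible templates by the elements of $\ZZ_M$, and let $r'$ be the number of this one. All ports of class $0$ on the rail get a tag $r_0$, and all its other ports get $r_0+r'$. We choose $r_0$ so that $h$ gets its own tag. The tags $r$ of $h_0(x)$ and $h_1(x)$ then determine the template and $r(h)$, and hence the rail. This gives (T2).

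For the tags $f,f'$, treat each class $j$ separately. For every relay $x$ of the rail, choose $\psi_1(x),\psi_2(x)\in\ZZ_q$ whose sum is the number of the position required of $h_j(x)$. Put
\[
f(h_j(x))=(\psi_2(x^-),\psi_1(x)),\qquad f'(h_j(x))=(\psi_2(x),\psi_1(x^+)).
\]
The port then has the required position. In the class of $h$, the tags of $h$ prescribe both residues of $x_1$, with the correct sum. They also prescribe one residue of $x_1^-$ and one of $x_1^+$. These two relays are distinct and each keeps a free residue, so the choice is possible. All the identities in (T3) now hold.

\paragraph{Leaves.} Let $n_0$ be the number of centres, ports and relays. There are at most $M^2$ ports and at most $M^2$ rails, so $n_0$ is at most a power of $N/a$ whose exponent depends only on $t$. Choose $C_t$ so that $n\ge(N/a)^{C_t}$ implies
\begin{equation}\label{eq:n}
(N+K)(n_0+|Z|)\le\epsilon n .
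\end{equation}
The remaining $n-n_0$ players are leaves. Distribute them so that the number of leaves of $w_z$ is within $1$ of $(n-n_0)\mu(z)$. Each centre buys the links to its leaves.

This completes the definition of the profile and of $G$. Let $\pi(x)$ be the first component of the position of $x$, or of the position of its centre if $x$ is a leaf. Part (c) of Theorem~\ref{thm:main} is immediate. Each fibre has size within $n_0+|Z|$ of $n/N$, so part (b) follows from \eqref{eq:n}.

\subsection{Distances in the network}
\label{sub:distances}

\begin{lemma}\label{lem:coarse}
For all nodes $x,y$ and all $z\in Z$,
\[
d_G(x,y)\ge d_B(\pi(x),\pi(y))\qquad\text{and}\qquad d_G(x,w_z)\le d_B(\pi(x),b_z)+K+3 .
\]
\end{lemma}

\begin{proof}
The ends of any link have equal or adjacent images under $\pi$, which gives the first bound. Every node is within distance $2$ of a port $h$ with the same image. The rail of $(h,z)$ and \eqref{eq:length} give the second.
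\end{proof}

Apply the second bound to both $x$ and $y$, with $b_z=\pi(y)$. Since $2K+6=8t+26$, this proves part (a) of the theorem. For stability we need much more precise information.

\begin{lemma}\label{lem:potential}
If $x$ is not a leaf, then $d_G(x,w_z)\ge F_z(x)$ for every $z$.
\end{lemma}

\begin{proof}
We have $F_z(w_z)=0$. So it is enough to show that $F_z$ changes by at most $1$ along every link between nodes that are not leaves.

Consider a link from a gate to its centre $w_{z'}$. If $z=z'$, the two values are $1$ and $0$. Otherwise $F_z(w_{z'})=\min\{\beta_{b_{z'}}(z),\bR+[z\sim z']\}$, and the claim follows from \eqref{eq:gateF}.

All other such links are bought by relays. Along them $\gamma^*$ changes by at most $1$. This follows from Proposition~\ref{prop:labels}(a), because the correction only lowers a gate from $1$ to $0$, and in that case its relays have label $0$. By Lemma~\ref{lem:route}, the coordinate $\Phi(z)$ also changes by at most $1$, except possibly on the link between a port $h$ and the first relay $x_1$ of the rail of $(h,z)$. For that link, let $(u,\Phi)$ be the position of $h$. Since $F_z(h)\le\ell$,
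\begin{align*}
F_z(h)&=\min\{\Phi(z),\ \ell,\ \bR-\gamma^*(h,z)\},\\
F_z(x_1)&=\min\{\min\{\Phi(z)+1,\beta_u(z)\},\ \ell-1,\ \bR-\gamma^*(x_1,z)\}.
\end{align*}
Corresponding terms differ by at most $1$.
\end{proof}

Call $z$ \emph{ordinary} for a node with position $(u,\Phi)$ if $|d_B(u,b_z)-R|\le W$ and the deficit of $z$ is zero. In that case $\Phi(z)\ge R-W+K=\bR+2$.

\begin{lemma}\label{lem:exact}
Let $z$ be ordinary for a node $x$ that is not a leaf. Then $d_G(x,w_z)\ge\bR-\gamma^*(x,z)$, with equality if $x$ is a port or a centre.
\end{lemma}

\begin{proof}
Since $\gamma^*\ge-1$, we have $F_z(x)=\bR-\gamma^*(x,z)$. This gives the inequality.

Let $x=w_{z'}$ be a centre. Then $z\ne z'$. Define $\Phi'(z')=1$, $\Phi'(z)=\bR-1+[z\sim z']$, and $\Phi'=\beta_{b_{z'}}$ elsewhere. Only two deficits are nonzero, and both lie between $1$ and $K-1$. So $(b_{z'},\Phi')$ is a gate position for $z'$. A gate $h$ with this position has $F_z(h)=F_z(x)-1\ge\bR-1$ by \eqref{eq:gateF}. Hence $(h,z)$ is fast, and $d_G(x,w_z)\le1+F_z(h)=F_z(x)$.

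Let $x$ be a port. If $(x,z)$ is fast, its rail gives a path of length $F_z(x)$. If it is slow, then only the third condition for being fast can have failed, because $\gamma^*\le2$. So $x$ is a gate whose centre $w$ has $F_z(w)<F_z(x)$. The destination $z$ is ordinary for $w$ as well, and therefore $d_G(x,w_z)\le1+F_z(w)\le F_z(x)$.
\end{proof}

Now choose a uniform node $v\in V(G)$ and a destination $z$ with distribution $\mu$. We can couple them so that the event
\[
\mathcal G=\{v\text{ is a leaf of }w_z\}
\]
fails with probability at most $(n_0+|Z|)/n$. From now on, probabilities and expectations refer to this pair, and we omit $z$ from the labels. The \emph{level} of a node $x$ is the random integer
\[
\lambda(x)=\bR+1-d_G(x,v).
\]
On $\mathcal G$ it equals $\bR-d_G(x,w_z)$ for every $x$ that is not a leaf.

\begin{proposition}\label{prop:levels}
(a) For each node that is not a leaf, $z$ is ordinary with probability $1-O(\epsilon)$.

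(b) $\E|\lambda(x)-\gamma^*(x)|=O(\epsilon)$ for every port and every centre $x$.

(c) If $c_1$ is small enough, every node $x$ satisfies $\E|\lambda(x)-\gamma(x)|\le\theta$, where $\theta=\delta/20$.
\end{proposition}

\begin{proof}
Fix a node $x$ that is not a leaf, and put $X=|d_B(\pi(x),b_z)-R|$. By the hypothesis on $B$, $\E(X-t)_+\le\epsilon$. If $X>W$, then $X-t\ge t+2$, and so $X+K\le7(X-t)$. The destinations with nonzero deficit have total probability at most $K/m$. Hence
\[
\E\bigl((X+K)\,[z\text{ is not ordinary for }x]\bigr)\le7\epsilon+(W+K)K/m\le9\epsilon .
\]
This proves (a).

By Lemma~\ref{lem:coarse}, $|\lambda(x)-\gamma^*(x)|$ is $O(X+K)$ on $\mathcal G$, and it is always $O(N+K)$. With \eqref{eq:n}, the outcomes in which $\mathcal G$ fails or $z$ is not ordinary contribute $O(\epsilon)$ to its expectation. Lemma~\ref{lem:exact} now gives (b). It also gives $\E(\lambda(x)-\gamma(x))_+=O(\epsilon)$ for relays.

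For (c), we show that the expectation is $O(\rho)$ for every node. For ports and centres this follows from (b) and \eqref{eq:rel}. A leaf $x$ of $w$ has $\lambda(x)=\lambda(w)-1$ unless $v=x$, which adds only $2/n$ to the bound for $w$.

For a relay $x$, it remains to bound $\gamma(x)-\lambda(x)$ from above. Let $H$ be the set of the twenty ports of $x$ and of its neighbouring relays. By Proposition~\ref{prop:labels}(a), in every draw there are $k\in\{1,2\}$ and $h\in H$ with $d_G(x,h)\le k$ and $\gamma(h)=\gamma(x)+k$. Since $\lambda(x)\ge\lambda(h)-k$,
\[
(\gamma(x)-\lambda(x))_+\le\sum_{h\in H}|\gamma(h)-\lambda(h)|,
\]
and the right side has expectation $O(\rho)$.

Finally, $\theta/a$ is an absolute constant and $\rho=c_1a$. So all these bounds are at most $\theta$ for small $c_1$.
\end{proof}

\subsection{No player can deviate}
\label{sub:deviations}

For a player $x$ and a strategy $S$, define
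\[
\Psi(S)=a|S|-\E\max_{y\in S\cup\In(x)}\lambda(y).
\]
Every node receives at least one link, so $\In(x)\ne\emptyset$. Let $G'$ be the graph after $x$ changes to $S$, and let $\Delta C$ be the change in its cost.

A shortest path from $x$ in $G'$ uses only links of $G$ after its first step. So for $v\ne x$,
\[
d_{G'}(x,v)\ge1+\min_{y\in S\cup\In(x)}d_G(y,v),
\]
with equality when $S=s_x$. For $v=x$, the right side equals $2$ for every $S$. Therefore
\[
\Delta C/n\ge\Psi(S)-\Psi(s_x).
\]
We will also use the pointwise bound
\begin{equation}\label{eq:gain}
\max_{y\in S\cup\In(x)}\lambda(y)-\max_{y\in s_x\cup\In(x)}\lambda(y)\le\sum_{y\in S\setminus s_x}\bigl(\lambda(y)-1-\lambda(x)\bigr)_+ .
\end{equation}
It holds because the second maximum is $\lambda(x)+1$ when $v\ne x$, and the left side is $0$ when $v=x$. Call $\E(\lambda(y)-1-\lambda(x))_+$ the \emph{gain} of $y$ for $x$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
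It remains to prove that $\Delta C>0$ whenever $S\ne s_x$. We distinguish three cases.

\medskip\noindent
(A) \emph{$x$ is a leaf, a centre, or a port that is not a gate.} A centre that drops a link is disconnected from a leaf, and the other players in this case own nothing. So we may assume that $S\supsetneq s_x$. Since $\gamma(x)\ge-1$, the gain of any node $y$ is at most
\[
\E\,\gamma(y)_++2\theta\le g+2\theta<a .
\]
By \eqref{eq:gain}, $\Psi(S)>\Psi(s_x)$.

\medskip\noindent
(B) \emph{$x$ is a relay.} Define $\Psi^0$ like $\Psi$, with labels in place of levels. Proposition~\ref{prop:levels}(c) gives $|\Psi(S)-\Psi^0(S)|\le(|S|+2)\theta$. By Proposition~\ref{prop:labels}(a) and (b),
\[
\Psi^0(s_x)=6a-8g=6\delta-2g .
\]
Let $S_0$ be the set of centres and leaves in $S$; their labels are never positive. Let $\mathcal U$ be the event that all nodes of $S\cup\In(x)$ have label $-1$. The largest label in $S\cup\In(x)$ is at most the sum of the positive parts of these labels, minus $[\mathcal U]$. Hence
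\[
\Psi^0(S)\ge\delta|S|-2g+g|S_0|+\Pr(\mathcal U),
\]
and so
\[
\Psi(S)-\Psi(s_x)\ge\delta(|S|-6)+g|S_0|+\Pr(\mathcal U)-(|S|+10)\theta .
\]
Since $\theta=\delta/20$, this is positive for $|S|\ge7$. If $|S|\le6$, then either $S_0\ne\emptyset$ or Proposition~\ref{prop:labels}(c) applies. In both cases $g|S_0|+\Pr(\mathcal U)\ge\eta/8=12.5\,\delta$, which exceeds $6\delta+16\theta$.

\medskip\noindent
(C) \emph{$x$ is a gate.} Let its centre be $w=w_{z'}$, so that $s_x=\{w\}$. For any node $y$, consider $(\gamma(y)-1-\gamma(x))_+$. It is $0$ in balancing and flat scenarios and at most $1$ in tests. In deep scenarios $\gamma(x)=0$, so it equals $[\gamma(y)=2]$. Thus the gain of $y$ is at most
\[
g/3+a/100+2\theta<0.4a .
\]
If $|S|\ge2$, then \eqref{eq:gain} gives $\Psi(S)-\Psi(s_x)\ge a(|S|-1)-0.4a|S|>0$.

Now suppose that $|S|\le1$. Let $\mathcal A$ be the event that $\mathcal G$ holds, $z$ is flat, $z$ is ordinary for $x$, and $z\not\sim z'$. We claim that on $\mathcal A$,
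\begin{equation}\label{eq:only}
\lambda(w)=0\qquad\text{and}\qquad\lambda(y)\le-1\ \text{ for all }y\in\In(x).
\end{equation}
The first statement is Lemma~\ref{lem:exact}, since $z$ is also ordinary for $w$. For the second, note that $F_z(w)=\bR<\bR+1=F_z(x)$, so the pair $(x,z)$ is slow. By Lemma~\ref{lem:route} and the choice of the ports of the rails, the coordinate $\Phi(z)$ of every relay $y\in\In(x)$ is within $1$ of that of $x$. It is therefore at least $\bR+1$. Relays have label $-1$ in flat scenarios, so $F_z(y)=\bR+1$. Lemma~\ref{lem:potential} completes the proof of \eqref{eq:only}.

By \eqref{eq:rel} and Proposition~\ref{prop:levels}(a), each of the two flat scenarios contributes at least $0.149-O(\rho)\ge0.14$ to $\Pr(\mathcal A)$. Let $\mathcal L$ be the part of $\mathcal A$ on which no node of $S$ has nonnegative level. On $\mathcal L$ the left side of \eqref{eq:gain} is at most $-1$. Therefore
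\[
\Psi(S)-\Psi(s_x)\ge a(|S|-1)+\Pr(\mathcal L)-\sum_{y\in S}\E\bigl(\lambda(y)-1-\lambda(x)\bigr)_+ .
\]
There are three possibilities.

(i) $S=\emptyset$. Then $\Pr(\mathcal L)\ge0.28>a$.

(ii) $S=\{y\}$ and $y$ is not a centre. Then $y$ has label $-1$ in at least one of the two flat scenarios. So $\Pr(\mathcal L)\ge0.14-\theta>0.4a$.

(iii) $S=\{y\}$ with $y=w_{z''}$ and $z''\ne z'$. We have $\gamma^*(y)\le0$ and $\gamma^*(x)\ge-1$, so the gain of $y$ is $O(\epsilon)$ by Proposition~\ref{prop:levels}(b). Also $\gamma^*(y)=-1$ whenever $z\sim z''$. By \eqref{eq:rel} and Proposition~\ref{prop:levels}(a) and (b), $\Pr(\mathcal L)\ge\rho/5-O(\epsilon)$. This exceeds the gain when $c_0$ is small enough in terms of $c_1$.

In all three, $\Psi(S)>\Psi(s_x)$. The profile is a strict \NE.
\end{proof}

\section{The shape of equilibria and the Price of Anarchy}
\label{sec:consequences}

Proposition~\ref{prop:AM} and Theorem~\ref{thm:main} together give the characterisation.

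\begin{theorem}\label{thm:char}
(a) Fix $0<a\le1/10$, and let $\mathcal F$ be a family of connected graphs. The following are equivalent:
\begin{itemize}
\item[(1)] for some $p$ and $C$, every $B\in\mathcal F$ has a $(p,C)$-model that is a strict \NE of ratio $a$;
\item[(2)] for some $p$ and $C$, every $B\in\mathcal F$ has a $(p,C)$-model that is a buying \NE of ratio $a$;
\item[(3)] $\sup_{B\in\mathcal F}\dev_0(B)<\infty$.
\end{itemize}

(b) Let $B_1,B_2,\dots$ be connected graphs. The following are equivalent:
\begin{itemize}
\item[(1)] for some $C$ and all large $k$, the graph $B_k$ has a $(1,C)$-model that is a \NE of ratio $a_k$, where $a_k\to0$;
\item[(2)] $\dev_t(B_k)\to0$ for some $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Clearly (1) implies (2). Lemma~\ref{lem:transfer}(b) and the inequality $\dev_0\le t+\dev_t$ show that (2) implies (3). If (3) holds, Lemma~\ref{lem:transfer}(a) gives a single $p$ with $\dev_2(B^p)\le c_0a$ for all $B\in\mathcal F$. Apply Theorem~\ref{thm:main} to $B^p$ with $t=2$. The result is a $(p,43)$-model of $B$.

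(b) Lemma~\ref{lem:transfer}(b) shows that (1) implies (2). For the converse, apply Theorem~\ref{thm:main} with $a_k=\max\{\dev_t(B_k)/c_0,\,1/k\}$.
\end{proof}

The passage from buying equilibria to Nash equilibria costs only absolute constants, whatever the ratio in our range.

\begin{corollary}
There is an absolute constant $p$ such that every buying \NE $B$ of ratio $a\le1/10$ has a $(p,43)$-model that is a strict \NE of the same ratio. If $a\le1/(10p)$, it also has a $(1,42)$-model that is a strict \NE of ratio $pa$. Both models have $(|B|/a)^{O(1)}$ players.
\end{corollary}

\begin{proof}
Take $p=\lceil4/c_0\rceil$. By Proposition~\ref{prop:AM} and Lemma~\ref{lem:transfer}(a), $\dev_2(B^p)\le c_0a$ and $\dev_2(B)\le c_0pa$. Apply Theorem~\ref{thm:main} to $B^p$ and to $B$.
\end{proof}

For the last two results we use the Hanoi graphs of \cite[Lemmas 3.1 and 3.2]{LLM}. For all integers $A>k\ge1$, these give a graph with $A^k$ nodes and diameter at most $2^k-1$ in which, from every node, all but a fraction at most $k^2/A$ of the nodes are at distance exactly $2^k-1$. Let $H_{k,a}$ be this graph for $A=\lceil k^22^k/(c_0a)\rceil$. Then
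\begin{equation}\label{eq:hanoi}
\dev_0(H_{k,a})\le c_0a\qquad\text{and}\qquad\log|H_{k,a}|=O\bigl(k^2+k\log(1/a)\bigr).
\end{equation}

\begin{corollary}\label{cor:embed}
Let $X$ be any connected graph, of diameter $D\ge2$, and let $0<a\le1/10$. There are a strict \NE $G$ of ratio $a$ and an injection $\iota:V(X)\to V(G)$ such that
\[
d_X(u,v)\le d_G(\iota(u),\iota(v))\le d_X(u,v)+26\qquad\text{for all }u,v,
\]
and $\log|G|=O(\log|X|+\log^2D+\log D\,\log(1/a))$. For every $X$ with $D\ge16$, this bound on $\log|G|$ is optimal up to a constant factor.
\end{corollary}

\begin{proof}
Let $k=\lceil\log(D+1)\rceil$, and let $B$ be the strong product of $X$ and $H_{k,a}$. The distance in $B$ is the maximum of the distances in the two factors. It never exceeds $2^k-1$, and it equals $2^k-1$ whenever the distance in $H_{k,a}$ does. So $\dev_0(B)\le c_0a$. Apply Theorem~\ref{thm:main} with $t=0$, and choose one player above each node of a copy of $X$ in $B$.

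For optimality, any such $G$ has at least $|X|$ nodes and diameter at least $D$. Now apply Lemma~\ref{lem:growth}.
\end{proof}

\begin{corollary}\label{cor:poa}
There is an absolute constant $C$ such that, for all $n$ and all $2\le\alpha\le n/10$,
\[
\frac1C\,2^{\Lambda/C}\le\PoA(n,\alpha)\le2^{C\Lambda},\qquad\text{where }\Lambda=\min\Bigl\{\sqrt{\log n},\ \frac{\log n}{\log(n/\alpha)}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Put $a=\alpha/n$, and note that $\Lambda\ge1$. By Lemma~\ref{lem:growth}, every \NE has diameter $2^{O(\Lambda)}$. A \NE of diameter $d$ costs $O(d)$ times the optimum \cite{DHMZ}, which gives the upper bound.

For the lower bound, let $k=\lfloor c\Lambda\rfloor$ for a small absolute constant $c$. If $k=0$, use $\PoA\ge1$. Otherwise \eqref{eq:hanoi} shows that $n$ is large enough to apply Theorem~\ref{thm:main} to $H_{k,a}$ with $t=0$. In the resulting \NE, every player has at least $n/4$ nodes at distance at least $2^k-1$. A star has social cost at most $3n^2$. Hence $\PoA(n,\alpha)\ge(2^k-1)/12$.
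\end{proof}

At a fixed ratio $\alpha/n\le1/10$ this gives $\PoA=2^{\Theta(\sqrt{\log n})}$. At $\alpha=n^{1-\delta}$, for small fixed $\delta>0$ and large $n$, it gives $\PoA=2^{\Theta(1/\delta)}$.

\section{Conclusions}

For $\alpha\le n/10$, the inequality obtained in \cite{AM} from single purchases already describes the large-scale geometry of equilibria. Allowing arbitrary deviations, requiring strictness, and limiting each player to six non-bridge links do not change the possible metrics, up to bounded rescaling and bounded additive error. Questions about equilibria that tolerate these errors, and a polynomial change in size, thus become questions about distance-uniform graphs.

Two gaps remain. The first is the constant factor between the necessary bound $4a$ and the sufficient bound $c_0a$; our $c_0$ is very small and we have not tried to optimise it. The second is the range of prices. The constant $1/10$ comes from the total probability of the scenarios. Some restriction is needed, because Theorem~\ref{thm:main} at a fixed ratio above $1$ would contradict the constant \PoA proved in \cite{AMhigh}. We do not know at which ratio between $1/10$ and $1$ distance-uniformity stops being sufficient.

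\end{document}
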